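# A SHORT PROOF OF INTERIOR UNIFORM CONVERGENCE: MIS-SPECIFIED MULTIVARIATE ISOTONIC REGRESSION WITH DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagchi and Dhar stated that the isotonic least squares estimator on a grid converges almost surely, uniformly on $(0,1)^d$, to the monotone $L^2$ projection of the regression function. Uniformity on the whole open cube is false, already for independent Gaussian errors. We give a short, elementary proof of uniform almost sure convergence on cubes that exhaust $(0,1)^d$, and hence on every compact subset, as all sides of the grid grow. The regression function need only be continuous. The errors need only be centred, with bounded variances and $\beta$-mixing coefficients that are summable along each axis.

*2020 Mathematics Subject Classification.* 62G08, 62G20, 60F15.

## 1. Introduction

A response is often expected to increase with each of several covariates, as the risk of a disease does with age and exposure. Isotonic least squares uses this information without a tuning parameter. The expectation may be wrong, however, and neighbouring observations may be dependent. One then wants to know what the method estimates.

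Bagchi and Dhar [2] identified the limit as the monotone function $m^*$ nearest in $L^2$ to the regression function. Their main result, Theorem 2.4 of [2], asserts almost sure convergence to $m^*$, uniformly on $(0,1)^d$. This cannot be proved as printed, because the estimator is unstable near the top and bottom corners of the cube (Proposition 2.2 below). The argument in [2] concerns the cubes $[a,b]^d$ with $0<a<b<1$, and only its last sentence passes to the open cube. This article gives a simpler proof of convergence on those cubes, and allows them to expand with the sample.

### 1.1. Literature Review and Major Contribution

For correctly specified models with independent errors, consistency in several dimensions was studied by Hanson, Pledger and Wright [9] and by Robertson and Wright [11]. Wright [15] and Smythe [14] approached it through strong laws for maximal sums over upper sets, and we follow that strategy. Difficulties at the boundary are well known; see, e.g., [6].

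For mis-specified models, convergence in $L^2$ was studied in [7] for one covariate and in [10] for several. We borrow from [7] the use of the noiseless fit as an intermediary. Schmid [13] proved that $m^*$ is a uniform limit of discrete isotonic regressions and is continuous; see [4] for continuity in the $L^1$ problem. Proposition 4.2 is his result, reproved here in a few lines using his discretization. Lemma 4.1 is a form of the classical min–max formula [12, Theorem 1.4.4], and a related perturbation argument appears in [3]. Slicing a lattice into lower-dimensional pieces is also used in [8].

Our contribution is the short route through these ideas. The proof in [2], the only one we know for this dependent, mis-specified setting, has the following ingredients:

- the multivariate convex minorant theory of [1];
- an interpolated estimator, with uniform and Lipschitz bounds for it;
- a covering of a function class;
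- a strong law for mixing sequences;
- a passage from empirical $L^2$ convergence to uniform convergence.

None of these is needed here. The proof of Theorem 2.1 rests on one comparison inequality and one first-moment estimate, and it quotes no result on isotonic regression or on mixing processes.

### 1.2. Mathematical Challenges

There are three difficulties. The first is that the estimator has no a priori bound. We avoid needing one by comparing the noisy fit at one point with the noiseless fit at a slightly larger point. Their difference is at most an average of the errors over a set containing the whole box between the two points.

The second is the continuity of $m^*$, which does not follow from monotonicity and boundedness. It holds because $m^*$ is a uniform limit of step functions whose jumps can be kept away from any given point.

The third is that the errors are dependent and are averaged over a random set. That set meets each line of the grid in an interval, so a one-dimensional estimate suffices.

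### 1.3. Organization of the Article

Section 2 gives the model, the assumptions and the results. Section 3 contains concluding remarks, and Section 4 contains all proofs.

## 2. Model and Main Result

### 2.1. Model and Its Estimator

For $N=(n_1,\dots,n_d)$ with all $n_k\ge2$, put
$$G_N=\prod_{k=1}^d\{1,\dots,n_k\},\qquad n=\prod_{k=1}^d n_k,\qquad \nu=\min_k n_k .$$
Vectors are ordered coordinatewise, $\mathbf 1=(1,\dots,1)$, and $e_k$ is the $k$-th unit vector. We observe
$$y_i=m(x_i)+\epsilon_i,\qquad x_i=\Big(\frac{i_1-1}{n_1-1},\dots,\frac{i_d-1}{n_d-1}\Big),\qquad i\in G_N,$$
where $(\epsilon_i)_{i\in\mathbb Z^d}$ is a random field and $m:[0,1]^d\to\mathbb R$ need not be monotone.

Let $\widehat m_N$ be any non-decreasing function $h$ on $[0,1]^d$ that minimizes $\sum_i(y_i-h(x_i))^2$. This covers both the piecewise constant estimator of [2] and its interpolated version.

Limits are taken as $\nu\to\infty$. This is the necessary meaning of "$n\to\infty$" in [2], since otherwise the design does not fill the cube.

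### 2.2. Basic Concepts

Let $\mathcal M$ be the convex set of square-integrable non-decreasing functions on $[0,1]^d$, and let
$$m^*=\arg\min_{h\in\mathcal M}\|m-h\|_2 .$$
Such a projection is unique up to null sets, by strict convexity. For continuous $m$, Proposition 4.2 constructs a continuous version, which we always use. Any other non-decreasing version agrees with it on $(0,1)^d$, as one sees by approaching a point from below and from above.

### 2.3. Dependence Structure: $\beta$-mixing

For $\sigma$-fields $\mathcal A$ and $\mathcal B$, let
$$\beta(\mathcal A,\mathcal B)=\sup\frac12\sum_{s,t}\big|\mathbb P(A_s\cap B_t)-\mathbb P(A_s)\mathbb P(B_t)\big|,$$
the supremum being over finite partitions $(A_s)\subset\mathcal A$ and $(B_t)\subset\mathcal B$ of the sample space. As in [2], for a lag $u\in\{0,1,2,\dots\}^d$ put
$$\beta_u=\sup_{l\in\mathbb Z^d}\beta\big(\sigma(\epsilon_i:i\le l-u),\ \sigma(\epsilon_i:i\ge l)\big).$$
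We use only the consequence $\beta(\sigma(\epsilon_i),\sigma(\epsilon_{i+u}))\le\beta_u$.

### 2.4. Almost Sure Convergence: Characterization

Our assumptions are as follows.

**(A1)** $m$ is continuous on $[0,1]^d$.

**(A2)** $\mathbb E\epsilon_i=0$ and $\mathbb E\epsilon_i^2\le\sigma^2<\infty$ for all $i$.

**(A3)** $\sum_{s\ge1}\beta_{se_k}<\infty$ for $k=1,\dots,d$.

Condition (C1) of [2] requires $m$ to be continuously differentiable, and so implies (A1). Condition (C2) requires centred, second-order stationary errors, which gives (A2). It also requires either $\beta_u=\prod_kO(a^{u_k})$ with $0<a<1$, or $\beta_u=\prod_kO(u_k^{-L})$ with $L>r/(r-1)>1$ and finite moments of order $2r$. Either bound gives (A3), where the factor belonging to a zero lag is read as $O(1)$. Proposition 2.3 treats the reading in which zero lags are excluded.

**Theorem 2.1.** *Assume (A1)–(A3), and put $\delta_N=\nu^{-1/(7d)}$. Then, with probability one,*
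$$\sup_{x\in[\delta_N,1-\delta_N]^d}|\widehat m_N(x)-m^*(x)|\longrightarrow0\qquad\text{as }\nu\to\infty .$$
*In particular, with probability one, $\widehat m_N\to m^*$ uniformly on every compact subset of $(0,1)^d$.*

The theorem contains Proposition 2.1 of [2], as well as Theorem 2.4 of [2] with the supremum restricted to $[a,b]^d$. Some restriction is unavoidable, as the next result shows. Its hypotheses are compatible with (C1) and (C2).

**Proposition 2.2.** *Assume (A1), let the errors be independent standard Gaussian variables, and take $N=(q,\dots,q)$. Then, almost surely,*
$$\limsup_{q\to\infty}\ \sup_{x\in(0,1)^d}|\widehat m_N(x)-m^*(x)|=\infty .$$

The range of the lags is not specified in [2]. If (C2) is imposed only when every $u_k\ge1$, it gives $\sum_s\beta_{s\mathbf 1}<\infty$ in place of (A3). The same method applies.

**Proposition 2.3.** *Assume (A1), (A2) and $\sum_{s\ge1}\beta_{s\mathbf 1}<\infty$. Then, as $\nu\to\infty$, $\widehat m_N\to m^*$ uniformly on compact subsets of $(0,1)^d$, in probability. The convergence is almost sure in each of the following cases:*

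*(i) the grids satisfy $\nu\ge n^c$ for a fixed $c>0$;*

*(ii) the error field is strictly stationary.*

## 3. Concluding Remarks

The proof separates the model from the noise. Inequality (4.4) below holds for every realization of the errors, and involves them only through their largest sum over an order-convex set. For continuous $m$, any error field for which this sum is $o(n)$ therefore gives uniform convergence on compact subsets of the open cube.

One case remains undecided. Suppose that zero lags are excluded from (C2), that "stationary" in the model of [2] means only second-order stationary, and that the grids are also arbitrarily elongated. In that case we prove convergence only in probability. We also make no claim that the margin $\delta_N$ is optimal.

## 4. Technical Details and Proofs

### 4.1. A Comparison Inequality for Isotonic Regression

For $z\in\mathbb R^{G_N}$, let $Pz$ be the non-decreasing vector nearest to $z$ in Euclidean norm. Every non-decreasing vector extends to a non-decreasing function on the cube, so $\widehat m_N(x_i)=(Py)_i$.

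For $a\le b$ in $G_N$, write $[a,b]=\{i:a\le i\le b\}$. A set $J$ is *order-convex* if $[i,j]\subset J$ whenever $i\le j$ both lie in $J$.

**Lemma 4.1.** *Let $y,z\in\mathbb R^{G_N}$ be arbitrary, and let $a\le b$. There is an order-convex set $J$ with $[a,b]\subset J\subset G_N$ such that*
$$(Py)_a-(Pz)_b\le\frac1{|J|}\sum_{i\in J}(y_i-z_i).\tag{4.1}$$
*In particular, $\|Py-Pz\|_\infty\le\|y-z\|_\infty$.*

*Proof.* Put $f=Py$, $g=Pz$ and
$$J=\{i:\ f_i\ge f_a,\ g_i\le g_b\}.$$
This set is order-convex and contains $[a,b]$.

For small $t>0$, the vector $f-t1_J$ is non-decreasing. Indeed, only a pair $i\le j$ with $f_i=f_j$ and $j\in J$ could cause a violation. For such a pair, $f_i\ge f_a$ and $g_i\le g_j\le g_b$, so $i\in J$ as well. Symmetrically, $g+t1_J$ is non-decreasing for small $t>0$.

Differentiating the two sums of squares at $t=0$ gives $\sum_J(y_i-f_i)\ge0$ and $\sum_J(z_i-g_i)\le0$. Hence
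$$\sum_J(y_i-z_i)\ \ge\ \sum_J(f_i-g_i)\ \ge\ |J|\,(f_a-g_b).$$
For the last assertion, take $a=b$, and then interchange $y$ and $z$. $\square$

### 4.2. Proof of Theorem 2.1

#### 4.2.1. Outline of the Proof

We first show that the noiseless fit is uniformly close to $m^*$. We then bound
$$S_N=\max\Big\{\Big|\sum_{i\in J}\epsilon_i\Big|:\ J\subset G_N\text{ order-convex}\Big\}.$$
Lemma 4.1 joins the two estimates. Throughout, $\omega(t)=\sup\{|m(x)-m(x')|:\|x-x'\|_\infty\le t\}$, and $\omega^*$ is the corresponding modulus of $m^*$.

#### 4.2.2. The Noiseless Fit

**Proposition 4.2.** *Under (A1), $m^*$ has a continuous non-decreasing version. For $z=(m(x_i))_{i\in G_N}$, it satisfies*
$$\max_i|(Pz)_i-m^*(x_i)|\le\omega(1/\nu).\tag{4.2}$$

*Proof.* **Step 1: step functions.** Cut the $k$-th side of the cube into the intervals $[(j-1)/n_k,\,j/n_k)$, closing the last one. This gives cells $C_i$, $i\in G_N$, of volume $1/n$, with $x_i\in C_i$. For a vector $w$, let $\overline w$ be the function equal to $w_i$ on $C_i$.

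Up to null sets the cells are translates of each other, so the cell averages $h_i$ of any $h\in\mathcal M$ form a non-decreasing vector. Jensen's inequality then gives
$$\|\overline w-h\|_2^2\ \ge\ \frac1n\sum_i(w_i-h_i)^2\ \ge\ \|\overline w-\overline{Pw}\|_2^2 .$$
Thus $\overline{Pw}$ is the projection of $\overline w$ on $\mathcal M$.

**Step 2: uniform convergence.** Put $\mu_N=\overline z$ and $g_N=\overline{Pz}$, so that $\|\mu_N-m\|_\infty\le\omega(1/\nu)$. Given two grids $N$ and $N'$, the functions $\mu_N,\mu_{N'},g_N,g_{N'}$ are all constant on the cells of the grid $(n_1n_1',\dots,n_dn_d')$. By Step 1 and uniqueness of projections, $g_N$ and $g_{N'}$ are the isotonic regressions of $\mu_N$ and $\mu_{N'}$ on that grid too. Lemma 4.1 yields
$$\|g_N-g_{N'}\|_\infty\le\|\mu_N-\mu_{N'}\|_\infty\le\omega(1/\nu)+\omega(1/\nu').$$
So $g_N$ converges uniformly to some $g\in\mathcal M$, and $\|g_N-g\|_\infty\le\omega(1/\nu)$. Passing to the limit in $\|\mu_N-g_N\|_2\le\|\mu_N-h\|_2$, for $h\in\mathcal M$, shows that $g$ is a version of $m^*$. This proves (4.2).

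**Step 3: continuity.** Fix $x\in[0,1]^d$. A number in $(0,1)$ has the form $j/p$ for at most one prime $p$. Hence, for all large primes $p$, the function $g_{(p,\dots,p)}$ is constant on a relative neighbourhood of $x$. Being the uniform limit of these functions, $g$ is continuous at $x$. $\square$

#### 4.2.3. The Errors

**Proposition 4.3.** *Under (A2) and (A3), almost surely $S_N=o(n^{1-1/(7d)})$ as $n\to\infty$.*

*Proof.* Let $q=\max_kn_k\ge n^{1/d}$, and split $G_N$ into $n/q$ lines parallel to a longest side. An order-convex set meets each line in an interval, possibly empty. Applying Lemma 4.4 below to each line gives
$$\mathbb ES_N\le\frac nq\,Cq^{5/6}\le Cn^{1-1/(6d)}.\tag{4.3}$$
Summing over the dyadic grids $N=(2^{r_1},\dots,2^{r_d})$, we obtain
$$\mathbb E\sum_{N\text{ dyadic}}\frac{S_N}{n^{1-1/(7d)}}\le C\sum_{r_1,\dots,r_d\ge1}2^{-(r_1+\dots+r_d)/(42d)}<\infty .$$
The terms of the series therefore tend to zero almost surely. Finally, $S_N$ is non-decreasing in $N$, and every grid is contained in a dyadic grid with at most $2^d$ times as many points. $\square$

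#### 4.2.4. Final Part: Proof of Theorem 2.1

Let $1/(\nu-1)\le\delta\le1/2$ and $x\in[\delta,1-\delta]^d$. The indices of the design points between $x$ and $x+\delta\mathbf 1$ form a box $[a,b]$. Its cardinality is at least
$$\prod_k\lfloor\delta(n_k-1)\rfloor\ge(\delta/4)^dn .$$
Take $z=(m(x_i))$, so that $y-z=\epsilon$. Monotonicity, (4.1) and (4.2) give
$$\widehat m_N(x)\le(Py)_a\le(Pz)_b+\Big(\frac4\delta\Big)^d\frac{S_N}n\le m^*(x)+\omega^*(\delta)+\omega(1/\nu)+\Big(\frac4\delta\Big)^d\frac{S_N}n .$$
For the matching lower bound, use the design points between $x-\delta\mathbf 1$ and $x$, start from $\widehat m_N(x)\ge(Py)_b$, and interchange $y$ and $z$ in (4.1). Thus, under (A1) alone,
$$\sup_{[\delta,1-\delta]^d}|\widehat m_N-m^*|\ \le\ \omega^*(\delta)+\omega(1/\nu)+\Big(\frac4\delta\Big)^d\frac{S_N}n .\tag{4.4}$$

Now take $\delta=\delta_N$, which is admissible for large $\nu$. The first two terms tend to zero by uniform continuity. Since $\delta_N^{-d}=\nu^{1/7}\le n^{1/(7d)}$, the third tends to zero almost surely by Proposition 4.3. $\square$

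### 4.3. Other Auxiliary Results

The following truncation and blocking estimate completes the proof of Theorem 2.1.

**Lemma 4.4.** *Let $X_1,\dots,X_q$ be centred, with $\mathbb EX_s^2\le\sigma^2$. Suppose that $\beta(\sigma(X_s),\sigma(X_t))\le b_{t-s}$ for $s<t$, where $B=\sum_{s\ge1}b_s<\infty$. Then*
$$\mathbb E\max_I\Big|\sum_{s\in I}X_s\Big|\le Cq^{5/6},$$
*where $I$ ranges over the intervals of $\{1,\dots,q\}$ and $C$ depends only on $\sigma$ and $B$.*

*Proof.* Put $T=q^{1/6}$, $\ell=\lceil q^{2/3}\rceil$, $X_s'=X_s1_{\{|X_s|\le T\}}$ and $\xi_s=X_s'-\mathbb EX_s'$. Then
$$|\xi_s|\le2T,\qquad \mathbb E|X_s-\xi_s|\le2\,\mathbb E|X_s-X_s'|\le2\sigma^2/T .$$
We also have $|\operatorname{Cov}(X_s',X_t')|\le2T^2b_{t-s}$ for $s<t$. For simple random variables bounded by $T$ this is immediate from the definition of $\beta$, and the general case follows by approximation. Hence a sum of at most $\ell$ consecutive $\xi_s$ has second moment at most $(1+4B)\ell T^2$.

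Cut $\{1,\dots,q\}$ into at most $2q/\ell$ consecutive blocks $K$, each of length at most $\ell$. Every interval consists of whole blocks and at most $2\ell$ further points. Therefore
$$\max_I\Big|\sum_IX_s\Big|\le\sum_{s=1}^q|X_s-\xi_s|+\sum_K\Big|\sum_{s\in K}\xi_s\Big|+4\ell T .$$
The expectation of the right side is at most
$$\frac{2\sigma^2q}T+2qT\sqrt{\frac{1+4B}\ell}+4\ell T\le\big(2\sigma^2+2\sqrt{1+4B}+8\big)\,q^{5/6}.\qquad\square$$

The two remaining proofs are not needed for Theorem 2.1.

*Proof of Proposition 2.2.* Let $q\ge3$ and $a=(q-1,\dots,q-1)$, so that $x_a\in(0,1)^d$. Put $f=Py$ and $t=\min_{i\ge a}y_i$. If $f_a<t$, then replacing $f_i$ by $\max(f_i,t)$ for all $i\ge a$ preserves monotonicity and strictly reduces the sum of squares. Hence $f_a\ge t$, and so
$$\widehat m_N(x_a)-m^*(x_a)\ \ge\ \min_{i\in\{q-1,q\}^d}\epsilon_i-\|m\|_\infty-\|m^*\|_\infty .$$
For even $q$ these minima are independent and identically distributed, and their law is unbounded above. By the second Borel–Cantelli lemma, their upper limit is infinite almost surely. $\square$

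*Proof of Proposition 2.3.* By (4.4), letting first $\nu\to\infty$ and then $\delta\to0$, it suffices to prove that $S_N/n\to0$ in the appropriate sense.

Split $G_N$ into lines parallel to $\mathbf 1$. Each has at most $\nu$ points and starts at a point with some coordinate equal to $1$, so there are at most $dn/\nu$ lines. An order-convex set again meets each line in an interval. Lemma 4.4 gives
$$\mathbb ES_N/n\le Cd\,\nu^{-1/6},\tag{4.5}$$
which proves convergence in probability.

(i) The smallest dyadic grid $N'$ containing $G_N$ satisfies $\nu'\ge(2^{-d}n')^c$. The bounds (4.5) are summable over dyadic grids with this property. We conclude as in Proposition 4.3.

(ii) We use the Dunford–Zygmund ergodic theorem [5, 16] in the following form. Let $\tau_1,\dots,\tau_d$ be commuting measure-preserving maps of a probability space, and let $F\in L^2$. Then the averages of $F\circ\tau_1^{j_1}\cdots\tau_d^{j_d}$ over $0\le j_k<r_k$ converge almost surely as $\min_kr_k\to\infty$.

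Fix $q\ge2$, take $F=S_{(q,\dots,q)}$, and let $\tau_k$ shift the field by $qe_k$. Cover $G_N$ by $\prod_k\lceil n_k/q\rceil$ disjoint cubes of side $q$. An order-convex set meets each cube in an order-convex set, so $S_N$ is at most the sum of the corresponding shifts of $F$. The ergodic theorem, Fatou's lemma and (4.5) give
$$\mathbb E\limsup_{\nu\to\infty}S_N/n\le q^{-d}\,\mathbb EF\le Cd\,q^{-1/6}.$$
Letting $q\to\infty$ completes the proof. $\square$
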